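# Isomorphism by Instantiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of McAllester's theorem that set-theoretic dependent type theory has a compositional semantics validating his isomorphism rules, including the substitution of isomorphics. Like him, we assume a Grothendieck universe and the axiom of choice. We correct two misprints in the system. Types denote plain collections of values, with no formation invariants. Isomorphism in a class is generated by replacing points (ur-elements) with values, and soundness follows because evaluation commutes with this operation. A final appendix, which the main proof does not use, obtains soundness for the original morphoid model from the same lemmas.

## 1 Introduction

A well-typed statement about groups should not distinguish isomorphic groups. McAllester [6] expressed this principle by the rule

$$\frac{\Gamma\vdash\sigma,\tau:\mathbf{Class}\qquad \Gamma;x{:}\sigma\vdash e[x]:\tau\qquad \Gamma\vdash u=_\sigma w}{\Gamma\vdash e[u]=_\tau e[w]}.$$

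His main result is that this rule, together with rules for constructing isomorphisms, is sound under a naive semantics. A type denotes just a collection of values, and that collection alone determines $=_\sigma$. His proof gives the values a groupoid structure and an abstraction order, and then shows that every construct respects both. We prove the result without either.

**Points as Variables.** Take a group whose elements are points, and replace these points by distinct arbitrary values. The result is an isomorphic group, and every isomorphic group arises in this way. We use this as the definition of isomorphism in every class. The replacement also defines transport. To move a structure along a bijection $f:u\to v$, write it over fresh points and fill these in, first from $u$ and then from $v$. The construction never inspects the type of the structure. The proof therefore needs only a lemma on transport, a lemma on classes, and one induction on expressions.

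**Earlier Simplifications.** McAllester has since given simpler treatments of related systems. In [7, 8] the language is extended by a class of bijections, and evaluation commutes with left and right projections. The proofs are deferred in [7]; in [8] they use pack, bijectivity and commutation lemmas for the extended language. In [9] class expressions are translated to signature-axiom form, and transport is defined by case analysis on set expressions. In these treatments, isomorphism is defined from the *expression* for a class. We need no second language and no analysis of set expressions, and we retain the compositionality and the semantic well-formedness of [6].

**Sources.** Our instantiations generalize the projections of [7, 8], including their injectivity condition. Our presented classes are a semantic form of the structure types of [8, 9], which go back to Bourbaki [1]. Arguments by equivariance and fresh atoms come from Fraenkel–Mostowski set theory [3], and Gabbay [2] studies substitution for atoms in that setting. Our transport lemma makes each family of sets a functor on bijections, as in Joyal's species [5] and the groupoid model [4]. Our evaluation lemma is an abstraction theorem in the spirit of Reynolds [10].

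## 2 Syntax and Semantics

Fix a Grothendieck universe $U$, and call a collection *small* if its cardinality is less than $|U|$. The *values* are generated from $\mathbf{True}$, $\mathbf{False}$ and $|U|$ many *points* by forming pairs, small sets, and functions with small domain. Tags keep these five kinds apart. A *class* is any collection of values, and a small class is identified with the corresponding set value. An expression denotes a value, a class, or a pair of such denotations.

An interpretation $\rho$ assigns values to finitely many variables. Figure 1 gives the expressions and their partial evaluation. Only $=_C$ and $\mathrm{Carry}$ remain to be defined, which is done in Section 4.

**Figure 1. Semantics.**

- A variable $x$ denotes $\rho(x)$, $\mathbf{Bool}$ denotes the set of truth values, and $\mathbf{Set}$ denotes the class of all sets.
- The expressions $(e_1,e_2)$, $\pi_i(e)$, $f(e)$, $\neg\Phi$ and $\Phi\vee\Psi$ have their usual meanings. They are defined when their arguments are defined and the operation applies.
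- For a binder, put $A=\llbracket\sigma\rrbracket\rho$ and $B(v)=\llbracket b\rrbracket\rho[x\leftarrow v]$. The conditions on $B(v)$ below must hold for all $v\in A$.

| Expression | $A$ must be | $B(v)$ must be | Denotation |
|---|---|---|---|
| $\lambda x{:}\sigma\ b$ | a set | a value | the function $v\mapsto B(v)$ |
| $\Pi_{x:\sigma}\,b$ | a set | a set | $\prod_{v\in A}B(v)$ |
| $\Sigma_{x:\sigma}\,b$ | a class | a class | $\{(v,w):v\in A,\ w\in B(v)\}$ |
| $S_{x:\sigma}\,b$ | a class | a truth value | $\{v\in A:B(v)\}$ |
| $\forall x{:}\sigma\ b$ | a class | a truth value | whether all $B(v)$ are true |

- The formula $u=_\sigma w$ requires $\sigma$ to denote a class $C$ containing the values of $u$ and $w$. It says that these values are related by $=_C$.
- The expression $\mathbf{Carrier}(u,v,f,\lambda\alpha{:}\mathbf{Set}\ \tau)$ requires $f$ to denote a bijection between the sets denoted by $u$ and $v$. It also requires $T(s)=\llbracket\tau\rrbracket\rho[\alpha\leftarrow s]$ to be a set for every set $s$. It denotes $\mathrm{Carry}(T,\llbracket f\rrbracket\rho)$.

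We use the usual abbreviations $\times,\to,\exists,\wedge,\Rightarrow,\Leftrightarrow$, and $\mathbf{True}$ for $\forall P{:}\mathbf{Bool}\ P\vee\neg P$.

A context $\Gamma$ lists declarations $x{:}\sigma$ of distinct variables and assumptions $\Phi$. Let $\llbracket\Gamma\rrbracket$ be the collection of interpretations satisfying it. An expression is *well formed* in $\Gamma$ if its free variables are declared and it is defined throughout $\llbracket\Gamma\rrbracket$. Each entry of a context must be well formed in the preceding context, and must always denote a class or a truth value, respectively.

The judgments are $e:\sigma$, $\ \sigma:\mathbf{Class}$, $\ e_1\doteq e_2$, and $\Phi$. They assert membership, being a class, identity, and truth. The constant $\mathbf{Class}$ is used only in the second form. A sequent $\Gamma\vdash\Theta$ is *valid* if its parts are well formed and $\Theta$ holds throughout $\llbracket\Gamma\rrbracket$.

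These are the clauses of [6], with the quantifier over interpretations moved outside the recursion. We correct one misprint: the clause for $\lambda$ in [6] asks that the body be a set, whereas the rule for $\lambda$ needs arbitrary values.

## 3 Inference Rules

A rule is *sound* if valid premises give valid conclusions. Figures 2 and 3 list the rules of [6], omitting the common context $\Gamma$.

**Figure 2. Ordinary rules.**

- *Structure.* $\mathbf{Bool}:\mathbf{Set}$ and $\mathbf{Set}:\mathbf{Class}$ hold in the empty context, and $\sigma:\mathbf{Set}\Longrightarrow\sigma:\mathbf{Class}$. A context may be extended by a new $x{:}\sigma$ with $\sigma:\mathbf{Class}$, or by $\Phi$ with $\Phi:\mathbf{Bool}$. The extension proves $\mathbf{True}$, its last entry, and all earlier judgments.
- *Formation.* Negations, disjunctions and quantifications over classes of Boolean expressions are Boolean. So is $u=_\tau w$ when $\tau:\mathbf{Class}$ and $u,w:\tau$. Both $\mathbf{Set}$ and $\mathbf{Class}$ are closed under $S$ and $\Sigma$, and $\mathbf{Set}$ is closed under $\Pi$.
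- *Logic.* For Boolean $\Phi$ and $\Psi$:
  - $\Phi\Longrightarrow\Phi\vee\Psi,\ \Psi\vee\Phi,\ \neg\neg\Phi$, and $\ \neg\Phi,\neg\Psi\Longrightarrow\neg(\Phi\vee\Psi)$.
  - $(\Phi\vdash\Psi),(\neg\Phi\vdash\Psi)\Longrightarrow\Psi$.
  - $(x{:}\sigma\vdash\Phi)\Longrightarrow\forall x{:}\sigma\ \Phi$, and $\ \forall x{:}\sigma\ \Phi,\ e:\sigma\Longrightarrow\Phi[e]$.
- *Identity.* The relation $\doteq$ is reflexive on typed expressions, symmetric and transitive. Also $\Theta[u],\ u\doteq w\Longrightarrow\Theta[w]$.
- *Subtypes.* For well-formed $S=S_{x:\sigma}\Phi$, the judgment $e:S$ is interderivable with the two judgments $e:\sigma$ and $\Phi[e]$.
- *Pairs.* For well-formed $\Sigma=\Sigma_{x:\sigma}\tau$:
  - $u:\sigma,\ w:\tau[u]\Longrightarrow(u,w):\Sigma,\ \pi_1(u,w)\doteq u,\ \pi_2(u,w)\doteq w$.
  - $p:\Sigma\Longrightarrow\pi_1p:\sigma,\ \pi_2p:\tau[\pi_1p],\ p\doteq(\pi_1p,\pi_2p)$.
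- *Functions.* For well-formed $\Pi=\Pi_{x:\sigma}\tau$:
  - $(x{:}\sigma\vdash e:\tau)\Longrightarrow(\lambda x{:}\sigma\ e):\Pi$.
  - $(\lambda x{:}\sigma\ e):\Pi,\ u:\sigma\Longrightarrow(\lambda x{:}\sigma\ e)(u)\doteq e[u]$.
  - $f:\Pi,\ u:\sigma\Longrightarrow f(u):\tau[u]$.
  - $f,g:\Pi,\ (x{:}\sigma\vdash f(x)\doteq g(x))\Longrightarrow f\doteq g$.
  - $\forall x{:}\sigma\,\exists y{:}\tau\ \Phi[x,y]\Longrightarrow\exists f{:}\Pi\,\forall x{:}\sigma\ \Phi[x,f(x)]$.

Let $\mathbf{Bij}[u,v]$ be the subtype of $u\to v$ stating injectivity and surjectivity. The omission of surjectivity in [6] is the second misprint: without it, (I5) below makes a singleton isomorphic to $\mathbf{Bool}$. Write $K_\tau$ for $\mathbf{Carrier}(u,v,f,\lambda\alpha{:}\mathbf{Set}\ \tau)$.

**Figure 3. Isomorphism rules.**

- (I1) The relation $=_\tau$ is reflexive on members of $\tau$, symmetric and transitive.
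- (I2) $\tau:\mathbf{Set},\ u=_\tau w\Longrightarrow u\doteq w$.
- (I3) The substitution of isomorphics, displayed in Section 1.
- (I4) $u,w:S_{x:\sigma}\Phi,\ u=_\sigma w\Longrightarrow u=_{S_{x:\sigma}\Phi}w$.
- (I5) From $u,v:\mathbf{Set}$, $f:\mathbf{Bij}[u,v]$ and $\alpha{:}\mathbf{Set}\vdash\tau:\mathbf{Set}$, infer $K_\tau:\mathbf{Bij}[\tau[u],\tau[v]]$ and $\forall h{:}\tau[u]\ \ (u,h)=_{\Sigma_{\alpha:\mathbf{Set}}\tau}(v,K_\tau(h))$.
- (I6) From $u,v:\mathbf{Set}$ and $f:\mathbf{Bij}[u,v]$, infer $K_\alpha\doteq f$. If also $w:\mathbf{Set}$, infer $K_w\doteq\lambda x{:}w\ x$.
- (I7) $K_\tau\doteq p,\ K_\sigma\doteq q\Longrightarrow K_{\tau\times\sigma}\doteq\lambda x{:}(\tau[u]\times\sigma[u])\ (p(\pi_1x),q(\pi_2x))$.
- (I8) $K_\tau\doteq p,\ K_\sigma\doteq q,\ k:\tau[u]\to\sigma[u],\ b:\tau[u]\Longrightarrow K_{\tau\to\sigma}(k)(p(b))\doteq q(k(b))$.

## 4 Instantiations

An *instantiation* is a partial map $\theta$ from values to values that is arbitrary on points, fixes the truth values, and satisfies

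$$\theta(x,y)=(\theta x,\theta y),\qquad \theta s=\{\theta x:x\in s\},\qquad \theta f=\{\theta x\mapsto\theta y:(x\mapsto y)\in f\}.$$

Each left side is defined exactly when $\theta$ is defined on all the components and, in the last two cases, is injective on $s$ or on the domain of $f$.

By recursion, every partial assignment of values to points extends to a unique instantiation. The result $\theta v$ depends only on the action of $\theta$ on the points occurring in $v$, and it exists only if $\theta$ is defined at all of them. A composite of instantiations satisfies the same clauses, so it is an instantiation. Instantiations act entrywise on tuples and interpretations.

**Definition 1 (Isomorphism).** Let $C$ be a class and $P$ a small collection of points. Let $\sim_{C,P}$ be the equivalence relation on $C$ generated by the pairs $(z,\theta z)$, where $z,\theta z\in C$ and $\theta$ fixes $P$ pointwise. Define $x=_Cy$ to mean that $x\sim_{C,P}y$ for every small $P$.

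The quantifier over $P$ protects the parameters of a class without naming them. For example, isomorphisms of vector spaces over a fixed field cannot move the scalars.

**Copies.** Let $s$ and $t$ be $n$-tuples of sets. A bijection $f:s\to t$ means a tuple of bijections $s_i\to t_i$. A *copy* of $s$ is a bijection $g:a\to s$ in which the $a_i$ are pairwise disjoint sets of points. Write $\hat g$ for the instantiation that acts as $g$ on these points and fixes all others.

A copy is *fresh* for some data if no point of $a$ occurs in that data. The points of a value form a small collection, so there are copies fresh for any small amount of data.

**Definition 2 (Carrying).** Let $T$ map sets to sets, and let $f:u\to v$ be a bijection. Suppose there is a small $P$ such that

$$\{\hat gz\mapsto\widehat{f\circ g}\,z\ :\ z\in T(a)\}$$

is one and the same function for all copies $g:a\to u$ fresh for $P$. Then $\mathrm{Carry}(T,f)$ is that function. Otherwise it is $\mathbf{False}$; Lemmas 1 and 3 show that this never happens for a well-formed expression.

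The semantics is now complete. The remaining notions serve only in the proof.

**Natural Maps.** A *domain* is a collection $D$ of finite tuples of values, or of interpretations, that contains $\theta\rho$ whenever $\rho\in D$ and $\theta\rho$ is defined. A map $E$ from $D$ to values is *natural* if, for all such $\rho$ and $\theta$, the value $\theta(E\rho)$ is defined and equals $E(\theta\rho)$. Two consequences are immediate.

- (N1) If $E\rho$ is a set, then $\theta$ restricts to a bijection $E\rho\to E(\theta\rho)$.
- (N2) Every point of $E\rho$ occurs in $\rho$. To see this, take $\theta$ to fix the points of $\rho$ and to be undefined on all other points.

**Presented Classes.** A class-valued map $C$ on $D$ is *presented* by a list $c$ of $n\ge0$ composites of projections if two conditions hold. First, $c(x)$ is a tuple of sets for every $x\in C\rho$; we call these the *carriers* of $x$. Second, the fibres

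$$F(\rho,s)=\{x\in C\rho:c(x)=s\}$$

form a natural set-valued map on $D\times\mathbf{Set}^n$. For example, the class of groups is presented by $\pi_1$. A natural set-valued map is presented by the empty list.

The following three lemmas are proved in Appendices A–C.

**Lemma 1 (Transport).** *Let $F$ be a natural set-valued map on $D\times\mathbf{Set}^n$, let $\rho\in D$, and let $f:s\to t$ be a bijection. For a copy $g:a\to s$ fresh for $\rho$, the equation*

$$f_\rho(\hat gz)=\widehat{f\circ g}\,z\qquad(z\in F(\rho,a))$$

*defines a bijection $f_\rho:F(\rho,s)\to F(\rho,t)$ that does not depend on $g$. Moreover:*

- (T1) *$\mathrm{id}_\rho=\mathrm{id}$ and $(f'\circ f)_\rho=f'_\rho\circ f_\rho$.*
- (T2) *If $\theta$ fixes the points of $\rho$ and is defined on $s$, then $\theta$ agrees with $(\theta|_s)_\rho$ on $F(\rho,s)$.*
- (T3) *If $\theta$ is defined on $\rho$, $s$ and $t$, then $\theta(f_\rho)=(\theta f)_{\theta\rho}$.*

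**Lemma 2 (Classes).** *Let $C$ be presented on $D$ by $c$, with fibres $F$.*

- (C1) *$D.C=\{(\rho,x):\rho\in D,\ x\in C\rho\}$ is a domain.*
- (C2) *$x=_{C\rho}y$ if and only if $f_\rho x=y$ for some bijection $f:c(x)\to c(y)$.*
- (C3) *The truth value of $x=_{C\rho}y$ is natural in $(\rho,x,y)$.*
- (C4) *The truth value of "$C\rho$ is empty" is natural in $\rho$.*
- (C5) *If every $C\rho$ is small, then $C$ is natural.*

**Lemma 3 (Evaluation).** *Let $\llbracket e\rrbracket$ be defined throughout a domain $D$. If it always denotes a value, it is natural. If it always denotes a class, it is presented. For every well-formed context $\Gamma$, the collection $\llbracket\Gamma\rrbracket$ is a domain.*

## 5 Soundness

**Theorem 1.** *Under the semantics of Sections 2 and 4, the relation $=_C$ is an equivalence relation on every class $C$, and all the rules of Figures 2 and 3 are sound.*

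*Proof.* The relation $=_C$ is an intersection of equivalence relations. This gives the first claim and (I1).

Every clause of the semantics uses only the denotations of subexpressions. The usual induction therefore shows that evaluation ignores variables that are not free. It also shows that $\llbracket e[u]\rrbracket\rho=\llbracket e\rrbracket\rho[x\leftarrow\llbracket u\rrbracket\rho]$ when $u$ denotes a value, either side being defined if the other is. With these facts, the rules of Figure 2 can be read off Figure 1. Small sums and products are small because $U$ is a universe, and the last rule is the axiom of choice.

For the remaining rules, fix $\rho\in\llbracket\Gamma\rrbracket$ and identify expressions with their denotations at $\rho$. Enlarging $P$ shrinks $\sim_{C,P}$, so we need only consider those $P$ that contain the points of $\rho$.

(I2) Let $P$ contain the points of the set $\tau$. Then every generating pair has the form $(z,z)$, so $=_\tau$ is identity. In particular, $\mathbf{Bij}[u,v]$ denotes the set of bijections.

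(I3) Put $E(z)=\llbracket e\rrbracket\rho[x\leftarrow z]$ for $z\in\sigma$. If $\theta$ fixes $P$, then $\theta\rho=\rho$, and Lemma 3 gives $E(\theta z)=\theta E(z)$. So $E$ sends generating pairs of $\sim_{\sigma,P}$ to generating pairs of $\sim_{\tau,P}$.

(I4) The same argument shows that $\Phi$ is constant along generating pairs. A chain from $u$ to $w$ in $\sigma$ therefore stays inside the subtype.

(I5) By Lemma 3, $\tau$ is natural on $\llbracket\Gamma\rrbracket\times\mathbf{Set}$. By Lemma 1, $K_\tau$ is then the bijection $f_\rho$. Given $P$, choose a copy $g:a\to u$ fresh for $P$, and put $l=\hat g$ and $r=\widehat{f\circ g}$. Every $h\in\tau[u]$ equals $lz$ for some $z\in\tau[a]$, and

$$K_\tau(lz)=rz.$$

Hence $(u,h)=l(a,z)$ and $(v,K_\tau h)=r(a,z)$, and both are related to $(a,z)$.

(I6)–(I8) The last displayed equation holds at every type involved. For $\tau=\alpha$ it says that $K_\alpha\circ g=f\circ g$. For $\tau=w$, both $l$ and $r$ fix the members of $w$, by (N2). For products, $l$ and $r$ act componentwise. For function types, write $k=lk_0$ and $b=lb_0$. Then

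$$K_{\tau\to\sigma}(k)(K_\tau b)=(rk_0)(rb_0)=r(k_0(b_0))=K_\sigma\big(l(k_0(b_0))\big)=K_\sigma(k(b)).\qquad\square$$

The relation also agrees with the standard notion of isomorphism.

**Theorem 2.** *The relation $=_{\mathbf{Set}}$ is equinumerosity. For well-formed set-valued $\tau[\alpha]$, the pairs $(u,h)$ and $(v,h')$ are isomorphic in $\Sigma_{\alpha:\mathbf{Set}}\tau$ exactly when $K_\tau(h)=h'$ for some bijection $f:u\to v$. Isomorphism in a well-formed subtype is the restriction of isomorphism in the ambient type.*

*Proof.* The first two statements are (C2) for the fibres $\{s\}$ and $\{s\}\times\tau[s]$. The third follows from (I4), since a chain in a subclass is also a chain in the class. $\square$

By (I6)–(I8), $K_\tau$ is Bourbaki's transport at simple types. So graphs, groups and topological spaces receive their usual isomorphisms.

## 6 Extensions and Conclusions

Soundness rests on the single fact that evaluation commutes with instantiation. The sets and classes themselves can be taken without restriction.

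**Canonical Elements.** By Lemma 3, an instantiation that fixes $\rho$ fixes every value definable from $\rho$. For example, in a context declaring only an abstract two-element set, no expression denotes one of its members. Interpret the set by two points and exchange them.

**Morphoids.** The model of [6] admits fewer sets and classes, and it defines isomorphism and carrying differently. Our lemmas apply to it as well, as Appendix D shows.

**Theorem 3.** *The rules of Figures 2 and 3 are also sound in the morphoid model. On every class denoted by a well-formed expression, its isomorphism relation is that of Definition 1.*

## A The transport properties

*Proof of Lemma 1.* We have $\hat g(\rho,a)=(\rho,s)$, so (N1) makes $\hat g$ a bijection $F(\rho,a)\to F(\rho,s)$. The same holds for the copy $f\circ g$ of $t$. Hence $f_\rho$ is a bijection.

The other claims follow from one identity. Let $\theta$ be defined on $\rho$ and $s$, and let $g$ be fresh for both $\rho$ and $\theta\rho$. Let $\theta'$ be $\theta$ altered to fix the points of $a$. Then $\theta'(\rho,a)=(\theta\rho,a)$, and

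$$\theta\circ\hat g=\widehat{\theta\circ g}\circ\theta'\quad\text{on }F(\rho,a).\tag{1}$$

Indeed, both sides send a point $p$ of $\rho$ to $\theta p$, and a point $p$ of $a$ to $\theta(g(p))$. By (N2), no other points occur. If $\theta$ fixes the points of $\rho$, then (1) reduces to

$$\theta\circ\hat g=\widehat{\theta\circ g}\quad\text{on }F(\rho,a).\tag{2}$$

For independence, let $g':a'\to s$ be another copy fresh for $\rho$. Then $h=g^{-1}\circ g'$ is a copy of $a$. Applying (2) to $h$ gives $\hat g\circ\hat h=\widehat{g'}$ and $\widehat{f\circ g}\circ\hat h=\widehat{f\circ g'}$ on $F(\rho,a')$. So $g$ and $g'$ define the same map.

For (T1), compute $f_\rho$ with the copy $g$ and $f'_\rho$ with the copy $f\circ g$. Property (T2) is equation (2).

For (T3), note that $\theta\circ f=(\theta f)\circ\theta$ on $s$. Using (1) twice, we have on $F(\rho,a)$

$$\theta\circ f_\rho\circ\hat g=\widehat{\theta\circ f\circ g}\circ\theta'=(\theta f)_{\theta\rho}\circ\widehat{\theta\circ g}\circ\theta'=(\theta f)_{\theta\rho}\circ\theta\circ\hat g.$$

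Thus $\theta\circ f_\rho=(\theta f)_{\theta\rho}\circ\theta$ on $F(\rho,s)$, which is (T3). $\square$

## B The class properties

*Proof of Lemma 2.* If $\theta$ is defined on $x\in C\rho$, then it is defined on $c(x)$, and $\theta c(x)=c(\theta x)$. We use this throughout.

(C1) If $x\in F(\rho,s)$ and $\theta$ is defined on $(\rho,x)$, then $\theta x\in F(\theta\rho,\theta s)$ by (N1).

(C2) By (T1), being related by a transport is an equivalence relation. By (T2), it contains the generating pairs of $\sim_{C\rho,P}$ when $P$ consists of the points of $\rho$. So it contains $=_{C\rho}$. Conversely, suppose $f_\rho x=y$, and let $P$ be given. Choose a copy $g:a\to c(x)$ fresh for $\rho$ and $P$. Then $x=\hat gz$ and $y=\widehat{f\circ g}\,z$ for some $z\in F(\rho,a)$, so $x\sim_{C\rho,P}y$.

(C3) Let $\theta$ be defined on $(\rho,x,y)$. The map $f\mapsto\theta f$ matches the bijections $c(x)\to c(y)$ with the bijections $c(\theta x)\to c(\theta y)$. By (T3), $(\theta f)_{\theta\rho}(\theta x)=\theta(f_\rho x)$. By (N1), this equals $\theta y$ exactly when $f_\rho x=y$. Now apply (C2).

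(C4) Given any $s$, choose a copy $g:a\to s$ fresh for $\rho$ and $\theta\rho$, and let $\theta'$ be $\theta$ altered to fix the points of $a$. By (N1) there are bijections

$$F(\rho,s)\xleftarrow{\ \hat g\ }F(\rho,a)\xrightarrow{\ \theta'\ }F(\theta\rho,a)\xrightarrow{\ \hat g\ }F(\theta\rho,s).$$

So $C\rho$ and $C(\theta\rho)$ have the same empty fibres.

(C5) Suppose $F(\rho,s)$ is nonempty. Choose a copy $a\to s$ fresh for $\rho$ and for the set $C\rho$. Then $F(\rho,a)$ is nonempty, so every point of $a$ occurs in $C\rho$. Freshness forces all the $a_i$, and hence all the $s_i$, to be empty. Thus $C\rho=F(\rho,\emptyset,\dots,\emptyset)$, which is natural. $\square$

## C The evaluation properties

*Proof of Lemma 3.* Call a map on $D$ *regular* if it is natural, presented, or a pointwise pair of regular maps. Every map on an empty domain is regular. By (C5), a regular map that always gives a value is natural. A regular map that always gives a class is presented, since a pair is never a class.

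It therefore suffices to show that $\llbracket e\rrbracket$ is regular on every domain throughout which it is defined. We use induction on $e$.

- **Variables and constants.** Variables and $\mathbf{Bool}$ are natural. The class $\mathbf{Set}$ is presented by the identity, with fibres $\{s\}$.
- **Pairs and projections.** Pairs are regular by definition. A projection of a natural map is natural, and a projection of a pointwise pair is one of its components. A presented map never gives a pair.
- **Application, $\neg$ and $\vee$.** The arguments are values, so they are natural. Instantiations commute with application and fix truth values.
- **Isomorphism.** The type is presented and the two arguments are natural, so (C3) applies.
- **Carrier.** The arguments $u,v,f$ are natural, and $\tau$ is natural on $D\times\mathbf{Set}$. By Lemma 1 the expression denotes $f_\rho$, which is natural by (T3).
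- **Binders.** The type $A$ of the bound variable is presented. By (C1), the induction hypothesis applies to the body $B$ on $D.A$.

To finish the binder case, suppose first that $A$ and $B$ are both natural. This is always so for $\lambda$ and $\Pi$. Then $\theta$ is a bijection $A\rho\to A(\theta\rho)$, and $\theta B(\rho,x)=B(\theta\rho,\theta x)$. This says that the function $x\mapsto B(\rho,x)$ is natural. For Boolean $B$, it says that $\theta$ matches the subsets selected by $B$. For set-valued $B$, the map $\theta$ gives bijections $B(\rho,x)\to B(\theta\rho,\theta x)$, and hence bijections between the sums and between the products. So $\lambda$, $S$, $\Sigma$ and $\Pi$ are natural in this special case.

In general, let $A$ be presented by $c$ with fibres $F$. For $S$, use the list $c$. For $\Sigma$, let $B$ be presented by $c'$ with fibres $G$, and use the list $(c\circ\pi_1,\ c'\circ\pi_2)$. The resulting fibres are

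$$\{x\in F(\rho,s):B(\rho,x)\}\qquad\text{and}\qquad\{(x,y):x\in F(\rho,s),\ y\in G(\rho,x,t)\}.$$

These are natural by the special case, applied with parameters $(\rho,s)$ and $(\rho,s,t)$. Finally, $\forall$ asserts that the presented class $\{x\in A\rho:\neg B(\rho,x)\}$ is empty, so it is natural by (C4).

The claim about contexts follows by induction on $\Gamma$. Use (C1) for a declaration, and the naturality of $\Phi$ for an assumption. $\square$

This completes the proof of Theorems 1 and 2.

## D The morphoid model

This appendix is needed only for Theorem 3. We take the definitions from [6], but none of its lemmas.

**Definitions.** Points are now written $\mathbf{Point}(i,j)$ with $i,j\in U$. Let $L$, $R$ and $v\mapsto v^{-1}$ be the instantiations that send $\mathbf{Point}(i,j)$ to $\mathbf{Point}(i,i)$, $\mathbf{Point}(j,j)$ and $\mathbf{Point}(j,i)$.

*Templates* are built from $\mathbf{Bool}$ and $\mathbf{Point}$ by $\times$, $\to$ and $\mathbf{SetOf}$. They describe the shapes of values in the evident way. A *morphoid* is a value that has a template and on which $L$ and $R$ are defined. If $v$ is a morphoid, then so are $Lv$, $Rv$ and $v^{-1}$, with the same templates.

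The composite $x\cdot y$ is defined when $Rx=Ly$. On points, $\mathbf{Point}(i,j)\cdot\mathbf{Point}(j,k)=\mathbf{Point}(i,k)$. Composition fixes truth values and acts componentwise on pairs. On sets and function graphs, it collects all the defined composites of members.

Put $\bar v=v$ if $v$ is a point. Otherwise put $\bar v=\mathbf{Point}((Lv)^\circ,(Rv)^\circ)$, where $w^\circ$ is $w$ with the bar applied to its immediate components. The abstraction $v@\mathcal T$ descends through $v$ along the template $\mathcal T$ and applies the bar wherever $\mathcal T$ says $\mathbf{Point}$. It is undefined if the shapes clash.

In this model $\mathbf{Set}$ consists of the morphoid sets. A class is a collection $C$ of morphoids satisfying two conditions.

- (M1) $C$ contains every defined composite $x\cdot y^{-1}\cdot z$ of its members.
- (M2) Some *interface template* $\mathcal T$ has $x@\mathcal T\in C$ for all $x\in C$.

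Members $x$ and $y$ are isomorphic if some $z\in C$ satisfies

$$R(x@\mathcal T)=Rz\quad\text{and}\quad Lz=L(y@\mathcal T).\tag{3}$$

For a bijection $f:s\to t$ and $p\in s$, let $m(p)$ be the point with the left index of $\overline{f(p)}$ and the right index of $\bar p$. Let $Y$ be the image of $m$, and let $\mathcal T$ be a template for the members of $\tau[Y]$. Then $\mathbf{Carrier}$ sends $x\in\tau[s]$ to the $y\in\tau[t]$ for which (3) holds with some $z\in\tau[Y]$.

**Three Elementary Facts.**

(D1) *A composite $x\cdot y$ of morphoids is a morphoid with the templates of $x$. It satisfies $L(x\cdot y)=Lx$ and $R(x\cdot y)=Ry$. If $x=\theta w$, $y=\varphi w$, and $\psi p=\theta p\cdot\varphi p$ is defined for every point $p$ of $w$, then $x\cdot y=\psi w$.*

Use induction on the template for the first part, and on $w$ for the second. For sets and graphs, the equation $Rx=Ly$ matches the members of $x$ one-to-one with those of $y$, and $x\cdot y$ consists of the composites of matched members. In the second part, $R\circ\theta$ and $L\circ\varphi$ agree on the points of $w$. So $\theta w'$ is matched with $\varphi w'$ for each member $w'$ of $w$.

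(D2) *On a morphoid set $s$, the bar is a bijection $b_s$ onto a morphoid set of points.*

By induction on templates, the bar is injective on $L$-fixed values of a given template. Also $L\bar v=\overline{Lv}$ and $R\bar v=\overline{Rv}$. So each of $L\bar v$ and $R\bar v$ determines $v\in s$.

(D3) *All interface templates of a class give the same $x@\mathcal T$.*

For two interface templates, both $x@\mathcal T@\mathcal T'$ and $x@\mathcal T'@\mathcal T$ are defined. A point can be abstracted only by $\mathbf{Point}$, so $\mathcal T$ and $\mathcal T'$ stop at the same places in $x$.

**Restricting the Lemmas.** Read Section 4 and Appendices A–C with the following changes. Domains consist of tuples of morphoids, and $\theta\rho$ counts as defined only when its entries are morphoids. Copies use points $\mathbf{Point}(i,i)$. Natural maps must also be *uniform*: each assignment of templates to the entries of $\rho$ determines a template for $E\rho$, valid for all $\rho\in D$ that fit the assignment.

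A natural map then gives morphoids. Uniformity supplies a template, and naturality makes $L$ and $R$ defined. Every instantiation used in the proofs sends its morphoid arguments to morphoids, so only uniformity needs checking.

If no argument fits the assignment, any template will do. Variables, constants, truth values and the fibres $\{s\}$ are uniform. Pairing combines templates, while projection and application extract them. Suppose the bound variable has template $\mathcal T$. A body with template $\mathcal T'$ gives $\mathcal T\to\mathcal T'$ for $\lambda$. A body with template $\mathbf{SetOf}(\mathcal T')$ gives $\mathbf{SetOf}(\mathcal T\times\mathcal T')$ for $\Sigma$ and $\mathbf{SetOf}(\mathcal T\to\mathcal T')$ for $\Pi$. A subset keeps the template of the ambient set. A transport takes its template from its source and target. In (C5), give the empty carriers any set template.

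*Proof of Theorem 3.* Let $F$ be a natural set-valued map on $D\times\mathbf{Set}^n$. We first express the morphoid operations as transports.

(D4) *Let $k:s\to t$ be a bijection with $R\circ k=R$ on $s$. For $x\in F(\rho,s)$ and $y\in F(\rho,t)$, we have $Rx=Ry$ if and only if $y=k_\rho x$. The same holds for $L$.*

Indeed, $Rk$ is an identity, so (T3) gives $R(k_\rho x)=Rx$. By (N1), $R$ is injective on $F(\rho,t)$. Note that such a $k$ exists whenever $Rs=Rt$.

(D5) *Let $\mathcal T$ be a template for the members of $F(\rho,s')$, where $s'$ consists of sets of points equinumerous with those of $s$. Then $x@\mathcal T=(b_s)_\rho x$ for all $x\in F(\rho,s)$.*

Write $x=\hat gw$ with $g:a\to s$ fresh and $w\in F(\rho,a)$. A copy $a\to s'$ replaces points by points, so $w$ has template $\mathcal T$. Hence $x@\mathcal T$ is $w$ with each point $p$ replaced by $\overline{\hat gp}$. This is $\widehat{b_s\circ g}\,w$, as required.

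Now let $C$ be presented with fibres $F$. By uniformity, one template serves all fibres $F(\rho,s')$ over sets of points. So (D5) gives (M2) for $C\rho$. By (D3), every interface template sends $x$ to the same transport of $x$.

For (M1), let $x,y,z\in C\rho$ with $x\cdot y^{-1}\cdot z$ defined. Then $Rx=Ry$ and $Ly=Lz$, and their carriers satisfy the same equations. By (D4), there are fresh copies $g_1,g_2,g_3$ on a common $a$, and a single $w\in F(\rho,a)$, such that

$$x=\hat g_1w,\qquad y=\hat g_2w,\qquad z=\hat g_3w,\qquad R\circ g_1=R\circ g_2,\qquad L\circ g_2=L\circ g_3.$$

Put $g(p)=g_1(p)\cdot g_2(p)^{-1}\cdot g_3(p)$. By (D1), $L\circ g=L\circ g_1$ and $R\circ g=R\circ g_3$, and $g$ is a copy of a tuple of morphoid sets. Every point satisfies $p\cdot p^{-1}\cdot p=p$, so (D1) gives $x\cdot y^{-1}\cdot z=\hat gw\in C\rho$.

Next let $f:s\to t$ be a bijection, and form $m$ and $Y$ componentwise. By (D2), $m$ is a bijection onto a tuple of morphoid sets, with $R\circ m=R\circ b_s$ and $L\circ m=L\circ b_t\circ f$. Take $x\in F(\rho,s)$, $y\in F(\rho,t)$ and $z\in F(\rho,Y)$. By (D4) and (D5), the equations (3) say that

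$$z=m_\rho x\quad\text{and}\quad z=(m\circ f^{-1})_\rho\,y.$$

Such a $z$ exists exactly when $y=f_\rho x$. So the two meanings of $\mathbf{Carrier}$ agree. With (C2), this also shows that $x=_{C\rho}y$ implies morphoid isomorphism.

Conversely, suppose (3) holds with some $z\in C\rho$. By (D4) and (D5), $z$ is a transport of both $x$ and $y$. Hence $x=_{C\rho}y$ by (T1) and (C2).

It follows that, at each step of the induction in Appendix C, the morphoid clauses give the same denotations as ours. Every class produced satisfies (M1) and (M2), and every expression that always denotes a small class denotes morphoid sets. The formation rules therefore remain sound, and the rest of the proof of Theorem 1 applies unchanged. $\square$
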